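# Efficient nonparametric variable importance assessment beyond Donsker classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The importance of a group of features can be measured by the gain in population $R^2$ that it provides. Williamson, Gilbert, Simon and Carone showed that this gain can be estimated efficiently under a Donsker condition when two regression functions are learned faster than $n^{-1/4}$. We construct an estimator that remains efficient in models where no learner attains that rate. It requires an $L_4$ rate of $o(n^{-1/8})$, and regression errors close to a ball of a $p$-uniformly smooth norm whose Rademacher complexity is $o(n^{-1/(2p)})$. The covariate distribution is arbitrary and unknown, and the noise may be heteroscedastic and skewed. If the regression functions lie in such balls, suitable learners always exist. For every 2-smooth ball, complexity $o(n^{-1/4})$ is necessary and sufficient for uniformly efficient estimation of the importance of the full feature vector. Beyond this threshold, the minimax exponent is twice the exponent of the complexity. For every $p\in(1,2]$, our sufficient condition cannot be weakened even from $o$ to $O$.

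**Keywords:** nonparametric $R^2$; Rademacher complexity; semiparametric efficiency; uniform smoothness; variable importance.

## 1 Introduction

Let $O_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from a distribution $P_0$ on $\mathbb R^d\times\mathbb R$. Given a group $s\subseteq\{1,\dots,d\}$ of features, write $\mu_P(x):=E_P(Y\mid X=x)$ and $\mu_{P,s}(x):=E_P(Y\mid X_{(-s)}=x_{(-s)})$, where $X_{(-s)}$ omits the features in $s$. Williamson et al. (2017) measure the importance of the group by

$$\Psi_s(P):=\frac{\int(\mu_P-\mu_{P,s})^2\,dP}{\mathrm{var}_P(Y)}.$$

Their Theorem 1 states that a one-step estimator of $\psi_{0,s}:=\Psi_s(P_0)$ is efficient if both regressions are estimated at the $L_2$ rate $o_P(n^{-1/4})$ and the estimated influence function falls in a Donsker class.

Work on these conditions is of two kinds. The first allows general learners. Cross-fitting removes the Donsker condition (Chernozhukov et al., 2018; Williamson et al., 2021, 2023). It keeps the rate condition, which cannot be relaxed for quadratic functionals when nothing but a rate is known (Balakrishnan et al., 2023). For partially linear models, Gu et al. (2026) and Gu (2026) obtain sharper bounds by separating the approximation and stochastic errors of a learner.

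The second kind passes the $n^{-1/4}$ barrier by using linear approximations of the regression functions. Higher-order influence functions (Robins et al., 2008; Liu et al., 2017) and double cross-fitting of linear smoothers (Newey and Robins, 2018; McClean et al., 2024) are efficient above Hölder smoothness $d/4$, under conditions on the covariate density. Aronow and Lopatto (2026) determine the minimax exponent below that threshold for a constant noise variance and a density bounded above and below. In the Gaussian sequence model, Cai and Low (2005) show that nonquadratic estimators of a squared norm are efficient over $\ell_p$ bodies of smoothness above $1/(2p)$. Their result is the closest precedent for the exponent found here.

We seek a condition that (i) applies to general function classes, as the Donsker condition does, (ii) needs no knowledge of the covariate or noise distributions beyond moment bounds, and (iii) is sharp. Our condition combines the Rademacher complexity of a class with the uniform smoothness of its norm. The main obstacle is (ii). With one observation per covariate value and an unknown variance at each, a squared residual cannot separate regression error from noise. We overcome this with a correction that is affine in each residual, built by applying penalized least squares to artificial logistic noise.

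Section 2 gives the estimator, its asymptotic behavior and the lower bounds. Section 3 contains examples, and Section 4 concludes. All proofs are in the Supplementary material.

## 2 Variable importance in a non-Donsker model

### 2.1 Parameter of interest and function classes

Fix $0<c_0<1\le c_1$. Let $\mathcal M$ consist of all distributions with

$$E_P(Y^2\mid X)\le1,\qquad E_P(Y^4)\le c_1,\qquad \mathrm{var}_P(Y)\ge c_0 .$$

Since $\Psi_s$ is unchanged by rescaling $Y$, the first requirement amounts to a known bound on the conditional second moment. The efficient influence function found by Williamson et al. (2017) can be written as

$$D^*_{P,s}(o)=\frac{\{y-\mu_{P,s}(x)\}^2-\{y-\mu_P(x)\}^2-\Psi_s(P)\{y-E_P(Y)\}^2}{\mathrm{var}_P(Y)} .$$

We call an estimator *uniformly efficient* on a subset of $\mathcal M$ if, uniformly over that subset,

$$\hat\psi_{n,s}-\Psi_s(P)=\frac1n\sum_{i=1}^nD^*_{P,s}(O_i)+o_P(n^{-1/2}).\tag{1}$$

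A *norm ball* $\mathcal F$ is the unit ball of a separable normed space of measurable functions in which $\sup_x|f(x)|\le\|f\|$. For $p\in(1,2]$, the ball is *$p$-smooth* if there is a constant $L\ge1$ such that

$$\|g+f\|^p+\|g-f\|^p\le2\|g\|^p+2L\|f\|^p\quad\text{for all }f,g.\tag{2}$$

This is a property of the norm, and the functions need not be continuous. For $2\le\gamma<\infty$, the $L_\gamma$ and Schatten-$\gamma$ norms satisfy (2) with $p=2$ and $L=\gamma-1$ (Ball et al., 1994). Every uniformly smooth norm is equivalent to one satisfying (2) for some $p>1$ (Pisier, 1975). We write $q:=p/(p-1)$.

With independent random signs $\varepsilon_i$, define

$$\mathfrak R_n:=\sup_{x_1,\dots,x_n}E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_if(x_i),\qquad \rho_n:=\max_{k\le n}\,(k/n)^{3/(4p)}\,\mathfrak R_k .$$

The first quantity is the worst-case Rademacher complexity, and the second is a regularized version of it. Bounded uniform Donsker classes have $\mathfrak R_n=O(n^{-1/2})$.

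### 2.2 Estimation procedure

The held-out mean squared residual of a fit $\hat\mu$ overestimates the residual variance by the mean squared error of $\hat\mu$. We first construct an estimator of this excess.

Fix a $p$-smooth ball $\mathcal F$, points $x_1,\dots,x_m$ and $\delta\in(0,1/4]$. Let $\mathbb V\subseteq\mathbb R^m$ be the space of vectors $(f(x_i))_{i\le m}$, with norm $\|v\|:=\inf\{\|f\|:f(x_i)=v_i\text{ for all }i\}$. This norm inherits (2). Put $\|z\|_*:=\sup_{f\in\mathcal F}\sum_iz_if(x_i)$. Write $|\cdot|$ for the Euclidean norm and $|y|_w^2:=\sum_iw_iy_i^2$.

For weights $w\in[0,2]^m$ and a penalty $\lambda\ge0$, define

$$M(y):=\min_{v\in\mathbb V}\left\{|y-v|_w^2+\lambda\|v\|^p+m^{-2}|v|^2\right\},\qquad G(y):=|y|_w^2-M(y).\tag{3}$$

Let $\hat v(y)$ be the unique minimizer. The function $G$ plays the part of an explained sum of squares.

Let $Z\in\mathbb R^m$ have independent standard logistic coordinates, and let $Z_S$ be $Z$ with the coordinates outside $S$ set to zero. The logistic location score is $\zeta(z):=\tanh(z/2)$. We call

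$$h_i:=E\{\hat v_i(Z)\zeta(Z_i)\}$$

the leverage of point $i$. It depends on $w$ and $\lambda$, but on no outcome.

Start from $a_1=\dots=a_m=1$, and repeat the following steps while $S:=\{i:a_i>0\}$ is nonempty:

1. set $b:=4(E\|Z_S\|_*^q)^{1/q}$ and $\lambda:=b^p(\delta|S|)^{1-p}$;
2. choose $w\in[0,2]^m$, vanishing outside $S$, such that $\max\{w_i(1-h_i)-a_i,\ h_i-\tfrac12\}=0$ for every $i\in S$;
3. record $G$, and replace each $a_i$ by $a_i-w_i(1-h_i)$.

Let $\bar G$ be the sum of the recorded functions. For $r\in\mathbb R^m$, our correction is

$$B(r):=\frac1mE\left[\bar G(Z)\left\{\prod_{i=1}^m\big(1+r_i\zeta(Z_i)\big)-1\right\}\right].\tag{4}$$

For a Hilbert norm with $p=2$, we have $\bar G(y)=y^\top Hy$ for a matrix $H$, and $mB(r)=\sum_{i\ne j}H_{ij}r_ir_j$. Thus (4) extends the second-order corrections of Robins et al. (2008) to nonlinear fits. Refitting on artificial noise has precedents in Ye (1998) and Wainwright (2025). Step 2 adapts the idea of downweighting high-leverage rows from Cohen et al. (2015).

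Now split the sample into two folds whose sizes differ by at most one. For each fold, train any estimator $\hat\mu$ on the other fold and clip it to $[-1,1]$. On the $m$ held-out observations, compute

$$\frac1m\sum_i\{Y_i-\hat\mu(X_i)\}^2-16B(r),\qquad r_i:=\frac{Y_i-\hat\mu(X_i)}4,$$

using $x_i=X_i$ and $\delta=\delta_m:=\min\{1/4,\ (m^{1/2}\rho_m^p)^{1/2}+1/m\}$. Let $\hat V$ be the average of the two results, weighted by fold size. Obtain $\hat V_s$ in the same way from an estimator $\hat\mu_s$ and a ball $\mathcal F_s$ of functions of $x_{(-s)}$, which may have its own exponent $p$. The proposed estimator is

$$\hat\psi_{n,s}:=\frac{\hat V_s-\hat V}{n^{-1}\sum_i(Y_i-\bar Y_n)^2}.\tag{5}$$

### 2.3 Asymptotic behavior of the corrected estimator

The first lemma shows that the rounds of the procedure together give every point weight exactly one, whatever the design. A subscript $j$ refers to round $j$. In Lemmas 1 and 2, $C$ depends only on $p$ and $L$.

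**Lemma 1.** *Step 2 always has a solution, and $|S_{j+1}|\le|S_j|/2$. For every $i$,*

$$\sum_jw_{ji}(1-h_{ji})=1,\qquad\sum_jw_{ji}\le2 .$$

*Moreover, $\sum_jE|\hat v_j(Z)|_{w_j}^2\le2\delta m$ and $\sum_j\lambda_j\le Cm\rho_m^p\delta^{1-p}$.*

The second lemma bounds the bias and variance of the correction in finite samples. It uses only two moments of the residuals.

**Lemma 2.** *Let $r_1,\dots,r_m$ be independent, with $Er_i=\theta_i$ and $Er_i^2\le1/4$. For every $R\ge1$ and $v\in\mathbb V$ with $\|v\|\le R$,*

$$-C\Big\{R^2(m\rho_m^p\delta^{1-p}+1)+|\theta-v|^2+\sum_i\theta_i^4\Big\}\ \le\ mEB(r)-|\theta|^2\ \le\ C\sum_i\theta_i^4 .$$

*In addition, $\mathrm{var}\{mB(r)\}\le C(\delta m+|\theta|^2)$.*

Our main theorem uses the following conditions, imposed on each fold:

- **(A1)** $\mathcal F$ is $p$-smooth and $\mathfrak R_n=o(n^{-1/(2p)})$;
- **(A2)** $\int(\mu_{P_0}-\hat\mu)^4\,dP_0=o_P(n^{-1/2})$;
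- **(A3)** $\inf_{\|f\|\le R}\int(\mu_{P_0}-\hat\mu-f)^2\,dP_0=o_P(n^{-1/2})$ for some finite $R$, which need not be known.

**Theorem 1.** *Let $P_0\in\mathcal M$. Suppose that (A1)–(A3) hold, together with their counterparts for $\mathcal F_s$, $\hat\mu_s$ and $\mu_{P_0,s}$. Then the estimator (5) satisfies (1) at $P_0$. It is therefore consistent, regular and efficient, and $n^{1/2}(\hat\psi_{n,s}-\psi_{0,s})$ converges in distribution to $N(0,\sigma_{0,s}^2)$, where $\sigma_{0,s}^2:=\int(D^*_{P_0,s})^2dP_0$.*

*Let $\hat\sigma_{n,s}^2$ be the empirical second moment of the estimated influence function, computed with out-of-fold fits. If $\sigma_{0,s}>0$, the Wald interval with standard error $n^{-1/2}\hat\sigma_{n,s}$ has asymptotically exact coverage.*

The rate conditions of Williamson et al. (2017) imply (A2), because the errors are bounded. They also imply (A3), with $f=0$. On $\mathcal M$, Theorem 1 therefore contains the cross-fitted form of their theorem, which is the case $\mathcal F=\mathcal F_s=\{0\}$. When their rate conditions hold, correcting with any class that satisfies (A1) costs nothing asymptotically.

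The right class need not be known in advance. Given finitely many candidates satisfying (A1), one may use the largest of their corrections. Theorem 1 then holds as soon as (A3) holds for one candidate.

The next lemma shows that (A2) can always be met when the class contains the regression function.

**Lemma 3.** *Let $\mathcal F$ be a norm ball with $\mathfrak R_n=O(n^{-1/\gamma})$ for some $\gamma>2$. There are an estimator $\hat\mu\in\mathcal F$ and a constant $C$ such that, for every $P\in\mathcal M$ with $\mu_P\in\mathcal F$,*

$$\int(\hat\mu-\mu_P)^4\,dP\le C\left(\frac{\log^2n}n\right)^{4/(2+\gamma)}$$

*with probability at least $1-C/n$.*

This yields a result that assumes no rate for any learner. Let $\mathcal M(\mathcal F,\mathcal F_s)$ be the set of $P\in\mathcal M$ with $\mu_P\in\mathcal F$ and $\mu_{P,s}\in\mathcal F_s$.

**Theorem 2.** *(a) If both classes satisfy (A1), then (5), computed with the learners of Lemma 3 for $\gamma=2p$, is uniformly efficient on $\mathcal M(\mathcal F,\mathcal F_s)$.*

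*(b) Let $0<\beta\le1/2$. If each class is $p$-smooth with $\mathfrak R_n=O(n^{-\beta/p})$, then (5), computed with the learners for $\gamma=p/\beta$, has error $O_P(n^{-\beta})$ uniformly on $\mathcal M(\mathcal F,\mathcal F_s)$.*

### 2.4 Necessity of the complexity condition

For the lower bounds we take $s=\{1,\dots,d\}$. Some restriction on $s$ is unavoidable, since a large class may not depend on a given group of features at all. The reduced regression is now constant, and the constants in $[-1,1]$ form a 2-smooth ball satisfying (A1). We denote the model by $\mathcal M(\mathcal F)$.

**Theorem 3.** *Let $\mathcal F$ be any norm ball.*

*(a) If some estimator is uniformly efficient on $\mathcal M(\mathcal F)$, then $\mathfrak R_n=o(n^{-1/4})$.*

*(b) If some estimator has error $O_P(n^{-\beta})$ uniformly on $\mathcal M(\mathcal F)$, where $0<\beta\le1/2$, then $\mathfrak R_n=O(n^{-\alpha})$ for every $\alpha<\beta/2$.*

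Theorems 2 and 3 together give a characterization for each individual 2-smooth class.

**Corollary.** *For every 2-smooth ball, uniformly efficient estimation on $\mathcal M(\mathcal F)$ is possible if and only if $\mathfrak R_n=o(n^{-1/4})$. If $\mathfrak R_n=n^{-\alpha+o(1)}$ with $0<\alpha\le1/4$, the supremum of the attainable rate exponents $\beta$ is $2\alpha$.*

The exponent $2\alpha$ differs from the one in the Gaussian sequence model. There, the corresponding smoothness classes allow the larger exponent $4\alpha/(1+4\alpha)$ when $\alpha<1/4$ (Donoho and Nussbaum, 1990).

For $p<2$, condition (A1) is stronger than the necessary condition in Theorem 3. It nevertheless cannot be relaxed.

**Theorem 4.** *Fix $p\in(1,2]$. There is a $p$-smooth ball with $\mathfrak R_n=O(n^{-1/(2p)})$ for which no estimator is uniformly efficient on $\mathcal M(\mathcal F)$. For every $\gamma>2p$, there is a $p$-smooth ball with $\mathfrak R_n=O(n^{-1/\gamma})$ for which no estimator is uniformly root-$n$ consistent. Both failures occur along distributions whose importance tends to $1/32$.*

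## 3 Examples

*Linear models.* Let $f(x)=\langle u,\varphi(x)\rangle$, where $u$ lies in the unit ball of $\ell_\gamma$, $2<\gamma<\infty$, and the known feature map $\varphi$ takes values in the dual unit ball. This class is 2-smooth. It has $\mathfrak R_n\le n^{-1/\gamma}$, with equality if the range of $\varphi$ includes all coordinate vectors. In that case the Corollary gives efficiency exactly when $\gamma<4$.

The same class then contains a cube $[-t,t]^k$ with $k=\lfloor t^{-\gamma}\rfloor$. By Assouad's lemma, every learner has worst-case squared $L_2$ error of order at least $n^{-2/(2+\gamma)}$. No learner can therefore meet the $n^{-1/4}$ condition uniformly, for any $\gamma>2$.

*Grouped coefficients.* Replace $\ell_\gamma$ by the mixed norm $(\sum_g\|u_g\|_\gamma^p)^{1/p}$, with $1<p<2<\gamma$. This norm is $p$-smooth, and its dual has Rademacher type $\gamma/(\gamma-1)$. Hence $\mathfrak R_n=O(n^{-1/\gamma})$, and (A1) holds when $\gamma<2p$.

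Approximation by a fixed linear sieve can fail here as well. Suppose that one feature in each of $2n$ groups equals $(2n)^{-1/q}$ times an independent sign. The class then contains $2n$ orthogonal functions of squared norm $(2n)^{-2/q}$. Every $n$-dimensional space misses one of them by a squared distance of at least $\frac12(2n)^{-2/q}$. For $p<4/3$, this is of larger order than $n^{-1/2}$.

## 4 Conclusion

Efficient estimation of variable importance is possible on a general family of classes that cannot be learned at rate $n^{-1/4}$, without any condition on the covariate distribution. For 2-smooth classes, a single complexity condition is necessary and sufficient.

Three limitations remain. For $p<2$, our threshold is sharp over all $p$-smooth classes, but a particular class may allow more. Step 2 relies on a fixed-point theorem, and we make no claim about computing time. Finally, at zero importance the influence function vanishes. Theorem 1 then gives $\hat\psi_{n,s}=o_P(n^{-1/2})$, but it does not justify the Wald interval.

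## References

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

P. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

S. Balakrishnan, E. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.

J. Bergh and J. Löfström. *Interpolation Spaces*. Springer, 1976.

T. Cai and M. Low. Nonquadratic estimators of a quadratic functional. *Annals of Statistics*, 2005.

V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

M. Cohen et al. Uniform sampling for matrix approximation. *ITCS*, 2015.

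D. Donoho and M. Nussbaum. Minimax quadratic estimation of a quadratic functional. *Journal of Complexity*, 1990.

Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

L. Liu, R. Mukherjee, W. Newey, and J. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577, 2017.

A. McClean, S. Balakrishnan, E. Kennedy, and L. Wasserman. Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175, 2024.

W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 1975.

J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.

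M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 2006.

M. Wainwright. Wild refitting for black box prediction. arXiv:2506.21460, 2025.

B. Williamson, P. Gilbert, N. Simon, and M. Carone. Nonparametric variable importance assessment using machine learning techniques. UW Biostatistics Working Paper 422, 2017. Revised version in *Biometrics*, 2021.

B. Williamson, P. Gilbert, N. Simon, and M. Carone. A general framework for inference on algorithm-agnostic variable importance. *Journal of the American Statistical Association*, 2023.

J. Ye. On measuring and correcting the effects of data mining and model selection. *Journal of the American Statistical Association*, 1998.

## Supplementary material

### Proofs of lemmas and theorems

We first record some properties of (3). The function $M$ is convex as a partial minimum of a convex function, and $G$ is convex as a maximum of affine functions. Both are even, and $\hat v$ is odd. By Danskin's theorem,

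$$\partial_iG(y)=2w_i\hat v_i(y),\qquad\partial_iM(y)=2w_i\{y_i-\hat v_i(y)\}.$$

The optimality conditions at $y$ and $y'$, together with monotonicity of the subdifferential of the penalty, give

$$|\hat v(y)-\hat v(y')|_w\le|y-y'|_w.\tag{6}$$

Let $\mathrm{fat}(t)$ be the supremum of the $k$ for which the restriction of $\mathcal F$ to some $k$ points contains $[-t,t]^k$. For a convex symmetric class, this is the fat-shattering dimension. We use two published bounds.

First, on any $n$ points and for $0<t\le1$, the class has a sup-norm cover of radius $t$ with log-cardinality at most $C\{1+\mathrm{fat}(t/C)\}\log^2(2n/t)$ (Alon et al., 1997).

Second, the integrals of the square roots of the uniform $L_2$ entropy and of the fat-shattering dimension agree up to an absolute constant (Rudelson and Vershynin, 2006, Theorem 1.2). Applying this to restrictions to $n$ points, and using Dudley's entropy bound, gives

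$$\mathfrak R_n\le Cn^{-1/2}\int_0^1\sqrt{\min\{n,\mathrm{fat}(t)\}}\,dt.\tag{7}$$

**Proof of Lemma 1.** Consider one round. By strong convexity, $\hat v(y)$ is continuous in $w$. Comparison with $v=0$ gives $|\hat v(y)|\le\sqrt2\,m|y|$, so each $h_i$ is continuous in $w$ by dominated convergence.

If $w_i=0$, then $\hat v$ does not depend on $y_i$, and $h_i=0$. If $w_i>0$, convexity of $G$ makes $\hat v_i$ nondecreasing in $y_i$. Since $\zeta$ is increasing and $E\zeta(Z_i)=0$, we then have $h_i\ge0$.

The $i$th function in step 2 is negative on the face $w_i=0$. It is nonnegative on the face $w_i=2$, because there either $h_i\ge1/2$ or $2(1-h_i)\ge1\ge a_i$. The Poincaré–Miranda theorem gives a common zero in $[0,2]^S$. The equations are continuous in $w$ and measurable in the design, so a zero can be selected measurably.

We next show that

$$E|\hat v(Z)|_w^2\le\delta|S|,\qquad\sum_{i\in S}h_i\le\delta|S|.\tag{8}$$

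If $b=0$, every element of $\mathbb V$ vanishes on $S$, so $\hat v=0$ and (8) holds. Otherwise, put $A:=2\|(w_iZ_i)_i\|_*$ and $A':=\|(\zeta(Z_i)1_{i\in S})_i\|_*$. Since $w_i\le2$ and $0\le\zeta(z)/z\le1/2$, the contraction principle bounds both $EA^q$ and $E(A')^q$ by $b^q$. Comparison with $v=0$ gives

$$|\hat v(Z)|_w^2+\lambda\|\hat v(Z)\|^p\le A\|\hat v(Z)\|,$$

and hence $\|\hat v(Z)\|\le(A/\lambda)^{q-1}$. The left sides of (8) are thus at most $\lambda^{1-q}EA^q$ and $\lambda^{1-q}E(A'A^{q-1})$, respectively. By Hölder's inequality, both are at most $\lambda^{1-q}b^q=\delta|S|$.

After step 3, each $a_i$ still lies in $[0,1]$, and it can be positive only if $h_i=1/2$. By (8) and $h_i\ge0$, this happens for at most $2\delta|S|\le|S|/2$ indices. The procedure therefore terminates, and telescoping gives $\sum_jw_{ji}(1-h_{ji})=1$. Since $h_{ji}\le1/2$, we get $\sum_jw_{ji}\le2$. Summing the first bound in (8) over rounds gives $2\delta m$.

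It remains to bound the penalties. Let $N_t:=\#\{i\in S:|Z_i|>t\}$, so that $EN_t\le2|S|e^{-t}$, and put $\kappa:=3/(4p)$. Write $Z_i=\int_0^\infty\mathrm{sign}(Z_i)1(|Z_i|>t)\,dt$. The signs are independent of the absolute values, and $k\mathfrak R_k\le\rho_mm^\kappa k^{1-\kappa}$ for $k\le m$. By Jensen's inequality,

$$E\|Z_S\|_*\le\rho_mm^\kappa\int_0^\infty E(N_t^{1-\kappa})\,dt\le C\rho_mm^\kappa|S|^{1-\kappa}.$$

The law of $Z$ is log-concave, so Borell's inequality for seminorms gives $b\le Cq\,E\|Z_S\|_*$. Consequently $\lambda\le C\rho_m^p\delta^{1-p}m^{3/4}|S|^{1/4}$. The sizes $|S_j|$ decrease geometrically, and summation completes the proof. □

**Proof of Lemma 2.** Note that $|\theta_i|\le1/2$. Let $\tilde Z$ have density $\prod_i\{1+\theta_i\zeta(z_i)\}$ relative to the law of $Z$. Since $B$ is affine in each argument,

$$mEB(r)=mB(\theta)=E\bar G(\tilde Z)-E\bar G(Z).$$

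*Coupling.* Let $\Lambda$ be the logistic distribution function, so that $\zeta=2\Lambda-1$. For $|t|\le1/2$, the logistic law tilted by $1+t\zeta$ has distribution function $\Lambda_t=\Lambda-t\Lambda(1-\Lambda)$. Define $\Delta_t(z)$ by $\Lambda_t(z+\Delta_t(z))=\Lambda(z)$. With $U:=\Lambda(z+\Delta_t(z))$, taking logits gives

$$\Delta_t(z)=\log(1+tU)-\log(1-t+tU),\qquad U-tU(1-U)=\Lambda(z).$$

The derivative of $U-tU(1-U)$ in $U$ is at least $1/2$. By the implicit function theorem, the first four $t$-derivatives of $U$ and of $\Delta_t(z)$ are bounded uniformly in $t$ and $z$. Expansion at $t=0$ gives

$$\Delta_t(z)=t-\tfrac12t^2\zeta(z)+O(|t|^3),$$

uniformly in $z$. By symmetry, $\Delta_t(-z)=-\Delta_{-t}(z)$. The part of $\Delta_t(z)$ that is odd in $z$ is therefore the part that is even in $t$:

$$\tfrac12\{\Delta_t(z)-\Delta_t(-z)\}=-\tfrac12t^2\zeta(z)+e_t(z),\tag{9}$$

where $e_t$ is odd and $|e_t|\le Ct^4$. We realize $\tilde Z$ as $Z+\Delta$, with $\Delta_i:=\Delta_{\theta_i}(Z_i)$. Then $|\Delta_i-\theta_i|\le C\theta_i^2$.

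*Bias.* Fix a round. Since $\zeta$ is odd, $E\tilde Z_i^2=EZ_i^2$. Hence

$$EG(\tilde Z)-EG(Z)=-E\langle\nabla M(Z),\Delta\rangle-EK,$$

where $K:=M(Z+\Delta)-M(Z)-\langle\nabla M(Z),\Delta\rangle$. Convexity gives

$$0\le K\le M(Z+\Delta)+M(Z-\Delta)-2M(Z).$$

Use $\hat v(Z)\pm v$ as candidates in the minima defining $M(Z\pm\Delta)$. The parallelogram law and (2) yield

$$K\le2|\Delta-v|_w^2+2L\lambda\|v\|^p+2m^{-2}|v|^2\le4|\theta-v|_w^2+C\sum_iw_i\theta_i^4+2R^2(L\lambda+1/m).\tag{10}$$

Because $\nabla M$ is odd and $Z$ is symmetric, only the odd part (9) of $\Delta$ contributes to $E\langle\nabla M(Z),\Delta\rangle$. Integration by parts gives $E\{Z_i\zeta(Z_i)\}=1$, so

$$-E\langle\nabla M(Z),\Delta\rangle=\sum_iw_i(1-h_i)\theta_i^2-2\sum_iw_iE\big[\{Z_i-\hat v_i(Z)\}e_{\theta_i}(Z_i)\big].\tag{11}$$

When $w_i>0$, (6) shows that $z_i-\hat v_i(z)$ is 2-Lipschitz in $z_i$. We may subtract its value at $z_i=0$, because $e_{\theta_i}(Z_i)$ has mean zero and is independent of the other coordinates. The last term in (11) is therefore at most $C\sum_iw_i\theta_i^4$ in absolute value.

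Now sum (10) and (11) over the rounds, of which there are at most $m$. Lemma 1 gives the lower bound on the bias. The upper bound follows in the same way from $K\ge0$.

*Variance.* Expanding $B$ around $\theta$ into orthogonal products gives

$$\mathrm{var}\,B(r)=\sum_{\emptyset\ne I\subseteq\{1,\dots,m\}}\{\partial_IB(\theta)\}^2\prod_{i\in I}\mathrm{var}(r_i).$$

We have $\mathrm{var}(r_i)\le1/4-\theta_i^2$, with equality when $r_i\in\{-1/2,1/2\}$. It therefore suffices to treat that two-point case.

In that case $\prod_i\{1+r_i\zeta(z_i)\}$ is a probability density relative to the law of $Z$. A draw from it has the marginal law of $\tilde Z$, and $mB(r)$ equals $E\{\bar G(\tilde Z)\mid r\}$ minus a constant. Thus $\mathrm{var}\{mB(r)\}\le\mathrm{var}\,\bar G(\tilde Z)$.

The logistic law satisfies a Poincaré inequality. Multiplying its density by a factor in $[1/2,3/2]$ changes the constant by at most a factor of three, and the inequality tensorizes. Using also Cauchy–Schwarz and $\sum_jw_{ji}\le2$,

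$$\mathrm{var}\,\bar G(\tilde Z)\le CE|\nabla\bar G(\tilde Z)|^2\le C\sum_jE|\hat v_j(\tilde Z)|_{w_j}^2 .$$

By (6), the coupling and Lemma 1, the right side is at most

$$C\sum_j\left\{E|\hat v_j(Z)|_{w_j}^2+|\theta|_{w_j}^2\right\}\le C(\delta m+|\theta|^2).\qquad\square$$

**Proof of Theorem 1.** Under (A1),

$$m^{1/(2p)}\rho_m=\max_{k\le m}\,(k/m)^{1/(4p)}\,k^{1/(2p)}\mathfrak R_k\longrightarrow0 .$$

Hence $\delta_m\to0$ and $\rho_m^p\delta_m^{1-p}\le\rho_m^p/\delta_m=o(m^{-1/2})$.

Fix a held-out fold, write $\mathbb P_m$ for its empirical measure, and put $e:=\mu_{P_0}-\hat\mu$. Choose $f$, depending only on the training fold, that attains the infimum in (A3) to within $1/n$. By the conditional Markov inequality, $\mathbb P_me^4$ and $\mathbb P_m(e-f)^2$ are $o_P(n^{-1/2})$. In particular, $\mathbb P_me^2=o_P(1)$.

Condition on the training fold and the held-out covariates. The $r_i$ are independent, with means $e(X_i)/4$ and second moments at most $1/4$. Lemma 2 with $v_i=f(X_i)/4$ and Chebyshev's inequality give

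$$16B(r)=\mathbb P_me^2+o_P(n^{-1/2}).$$

Without (A3), the upper bound in Lemma 2 still gives this relation with "$\le$". The equality thus also holds for the largest of finitely many corrections, provided one candidate satisfies (A3).

The term $\mathbb P_m\{(Y-\mu_{P_0})e\}$ has conditional mean zero and conditional variance at most $\mathbb P_me^2/m$. Expanding the squared residuals and combining the folds therefore gives

$$\hat V=\frac1n\sum_{i=1}^n\{Y_i-\mu_{P_0}(X_i)\}^2+o_P(n^{-1/2}).$$

The same argument applies to $\hat V_s$, conditioning on the held-out values of $X_{(-s)}$ in place of $X$. The denominator of (5) is $n^{-1}\sum_i\{Y_i-E_{P_0}(Y)\}^2+O_P(1/n)$. The delta method gives (1), from which consistency, regularity and the normal limit follow.

Finally, $|(Y-\hat\mu)^2-(Y-\mu_{P_0})^2|\le2|e|(|Y|+1)$. Given the training fold, the second moment of this bound is at most $16\int e^2dP_0=o_P(1)$. The same holds for $\hat\mu_s$, and the scalar quantities in $D^*_{P_0,s}$ are estimated consistently. The estimated influence function thus converges in empirical $L_2$ norm, so $\hat\sigma_{n,s}\to\sigma_{0,s}$ in probability. Slutsky's lemma gives the coverage. □

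**Proof of Lemma 3.** A cube $[-t,t]^k$ forces $\mathfrak R_k\ge t$, so $\mathrm{fat}(t)\le Ct^{-\gamma}$. Let $t$ range over the powers of two in $[1/n,1]$. On any $2n$ points, both $\mathcal F$ and $2\mathcal F$ have sup-norm covers of radius $t$ with log-cardinality at most $H_t:=Ct^{-\gamma}\log^2n$. We take $C$ large enough that $H_t\ge2\log n$.

Choose such a cover of $\mathcal F$ on $X_1,\dots,X_n$. For each pair $u,u'$ in the cover, form the test vector $\tau_i:=\mathrm{sign}(u_i-u_i')1(|u_i-u_i'|\ge7t)$. Let $Y_i^{(t)}$ be $Y_i$ clipped to $[-1/t,1/t]$. Define $\hat\mu$ as the first $f$ in a countable dense subset of $\mathcal F$ such that

$$\Big|\sum_i\tau_i\{Y_i^{(t)}-f(X_i)\}\Big|<2t\sum_i|\tau_i|+6H_t/t\quad\text{for all }t\text{ and }\tau.\tag{12}$$

If there is no such $f$, set $\hat\mu=0$.

Clipping changes each conditional mean by at most $t$. Given the covariates, Bernstein's inequality bounds each centered sum by

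$$\Big(6H_t\sum_i|\tau_i|\Big)^{1/2}+2H_t/t\le t\sum_i|\tau_i|+4H_t/t,$$

except with probability $2e^{-3H_t}$. There are at most $e^{2H_t}$ test vectors at scale $t$. Hence $\mu_P$ satisfies (12) with probability at least $1-C/n$, and by density so does $\hat\mu$.

On this event, put $g:=\hat\mu-\mu_P$ and take the test vector formed from the approximants of $\hat\mu$ and $\mu_P$. Its support contains every $i$ with $|g(X_i)|\ge9t$, and $\tau_ig(X_i)\ge5t$ on that support. Subtracting the two instances of (12) gives

$$N(g):=\#\{i:|g(X_i)|\ge9t\}\le\sum_i|\tau_i|\le12H_t/t^2 .$$

We transfer this bound to $P$ by symmetrization. Suppose that some $g\in2\mathcal F$ has $nP(|g|\ge11t)>4N(g)+12H_t$. By Chebyshev's inequality, with conditional probability at least $1/2$, an independent second sample has more than $2N(g)+6H_t$ points with $|g|\ge11t$. A cover of $2\mathcal F$ on the pooled sample then contains a $u$ for which the counts $N_1,N_2$ of $\{|u|\ge10t\}$ in the two samples satisfy $N_2-2N_1>6H_t$.

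Swap the paired observations independently at random. Since $(e^{1/3}+e^{-2/3})/2<1$, we have $E\exp\{(N_2-2N_1)/3\}\le1$ for each $u$. The supposed event therefore has probability at most $2e^{H_t}e^{-2H_t}$.

A union bound over scales now gives, with probability at least $1-C/n$,

$$P(|\hat\mu-\mu_P|\ge t)\le\min\{1,\ Ct^{-2-\gamma}n^{-1}\log^2n\}\quad\text{for all }t>0 .$$

Integrating against $4t^3\,dt$ proves the lemma, since $2+\gamma>4$. □

**Proof of Theorem 2.** Since $\mu_P-\hat\mu\in2\mathcal F$, the infimum in (A3) is zero with $R=2$. In part (a), Lemma 3 gives (A2) uniformly, because $4/(2+2p)\ge2/3$. All other bounds used to prove (1) are uniform over $\mathcal M$.

In part (b), we have $4/(2+\gamma)>2/\gamma\ge\beta$. The fourth-power error is therefore $o_P(n^{-\beta})$. Also $\rho_m^p=O(m^{-\beta})$, and

$$\rho_m^p\delta_m^{1-p}\le4\rho_m^p+m^{-1/4}\rho_m^{p/2}=O(m^{-\beta}).$$

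The argument for Theorem 1 now gives (1) with remainder $O_P(n^{-\beta})$, uniformly. □

The lower bounds use the following form of the classical mixture argument of Le Cam and Ingster.

**Lemma 4.** *Let $s=\{1,\dots,d\}$. Along a sequence $n\to\infty$, consider distributions $P_\circ$ and $P_\tau$ with $Y\in\{-1,1\}$ and a common covariate law that gives mass $1/(2N)$ to each of $N$ points. At the $j$th point, the regression is $0$ under $P_\circ$ and $a\tau_j$ under $P_\tau$, where $\tau\in\{-1,1\}^N$ and $a\to0$. Elsewhere the regressions agree, and $E_{P_\circ}Y=0$. Suppose that $E\exp\{na^2\langle\tau,\tau'\rangle/(2N)\}$ is bounded for independent draws $\tau,\tau'$ from some prior.*

*Then no estimator is uniformly efficient on these distributions if $\liminf n^{1/2}a^2>0$, and none is uniformly root-$n$ consistent if $n^{1/2}a^2\to\infty$.*

**Proof.** The likelihood ratio of the mixture of the $P_\tau^n$ to $P_\circ^n$ has second moment $E\{1+a^2\langle\tau,\tau'\rangle/(2N)\}^n$, which is bounded. The mixture is thus contiguous to $P_\circ^n$. With $\bar\mu:=E_{P_\tau}Y\in[-a/2,a/2]$,

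$$\Psi_s(P_\tau)-\Psi_s(P_\circ)=\frac{a^2/2-\bar\mu^2\{1-\Psi_s(P_\circ)\}}{1-\bar\mu^2}\ge\frac{a^2}4 .$$

Under the mixture, a uniformly root-$n$ consistent estimator would be within $O_P(n^{-1/2})$ of both values. This proves the second claim.

A uniformly efficient estimator would likewise satisfy (1) for both $P_\circ$ and $P_\tau$ under the mixture. The function $D^*_{P_\circ,s}$ is constant on the $N$ points, so it has mean zero under $P_\tau$ too. The difference of the two influence functions is therefore centered under $P_\tau$, and it is uniformly $O(a)$. Its empirical mean is $o_P(n^{-1/2})$. Subtracting the two expansions gives $a^2=o(n^{-1/2})$, which proves the first claim. □

**Proof of Theorem 3.** (a) If $\mathrm{fat}(t)=o(t^{-4})$ as $t\to0$, then (7) gives $\mathfrak R_n=o(n^{-1/4})$. Otherwise, there is a sequence $a\to0$ along which $\mathcal F$ contains a cube $[-a,a]^{2N}$ with $N\ge ca^{-4}$ for a fixed $c>0$.

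Take $X$ uniform on these $2N$ points. Let the regression be zero on half of them and $a\tau$ on the other half, with independent uniform signs. For $n=\lceil a^{-4}\rceil$, the expectation in Lemma 4 is at most $\exp\{n^2a^4/(8N)\}$, which is bounded. Lemma 4 rules out uniform efficiency.

(b) We match moments of the unknown covariate masses, a device also used by Aronow and Lopatto (2026). Suppose that $\mathfrak R_n\ne O(n^{-\alpha})$ for some $0<\alpha<\beta/2$. By (7), there is a sequence $a\to0$ along which $\mathcal F$ contains a cube $[-a,a]^k$ with $k=\lfloor a^{-1/\alpha}\rfloor$. Fix $\eta\in(2\alpha/\beta,1)$ and set $n=\lfloor k^\eta\rfloor$, so that $n^\beta a^2\to\infty$. Choose an integer $J\ge1$ with $(J+1)(1-\eta)>1$.

Since $1/w$ is not a polynomial, there are two laws for a variable $W\in[1,2]$ with the same first $J$ moments and different values of $E(1/W)$. Draw $W_1,\dots,W_k$ independently from one of them, along with independent uniform signs $\tau_j$. Give the $j$th point of the cube mass proportional to $W_j$ and regression value $a\tau_j/W_j$, with $Y\in\{-1,1\}$. By the law of large numbers, $\Psi_s(P)/a^2$ tends in prior probability to $E(1/W)/E(W)$. This limit differs between the two priors.

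Take a Poisson number of observations with mean $2n\sum_jW_j/k$. This number is at least $n$ with probability tending to one. Put $\epsilon:=n/k$. Given the parameters, the counts at different points are independent. The counts $(l,l')$ of the two outcomes at point $j$ have probability

$$e^{-2\epsilon W_j}\,\epsilon^{l+l'}\,\frac{(W_j+a\tau_j)^l(W_j-a\tau_j)^{l'}}{l!\,l'!}.$$

Expand this in powers of $\epsilon$. Terms of order at most $J$ are polynomials of degree at most $J$ in $W_j$, so their prior means agree. The absolute values of the remaining terms, summed over $l$ and $l'$, total at most $\sum_{i>J}(8\epsilon)^i/i!$.

The two mixtures are thus within total variation distance $O(k\epsilon^{J+1})\to0$. An estimator with uniform error $O_P(n^{-\beta})$, applied to $n$ randomly chosen observations, would distinguish them. This is a contradiction. □

**Proof of Theorem 4.** Put $\vartheta:=2-2/p\in(0,1]$. It suffices to treat $\gamma\ge2p$ with

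$$1-1/\gamma\le1/2+3\vartheta/8.\tag{13}$$

Indeed, (13) is strict at $\gamma=2p$, and a class constructed for one value of $\gamma$ meets the complexity bound for every larger value.

*One block.* For each integer $\ell\ge2$, let $N=\ell^2$. Choose a list $T$ of $\lceil e^\ell\rceil$ vectors in $\{-1,1\}^N$ such that

$$|T|^{-2}\sum_{\tau,\tau'\in T}\exp\{\langle\tau,\tau'\rangle/(2\ell)\}\le3.\tag{14}$$

Such a list exists, because for independent uniform vectors the left side has mean at most $e^{-\ell/2}+e^{1/8}$.

Let $\mathbb E_0$ be $\mathbb C^N$ with unit ball the absolutely convex hull of $T$ and the coordinate vectors. Let $\mathbb E_1$ be $\mathbb C^N$ with the $L_8$ norm of the uniform probability measure. Let $\mathbb E_\vartheta$ be their complex interpolation space (Bergh and Löfström, 1976, Chapters 4 and 5). The norms of vectors, functionals and operators on interpolation spaces are at most the geometric means of their endpoint norms. In particular, $\|\tau\|_{\mathbb E_\vartheta}\le1$ for $\tau\in T$.

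Consider the map $(g,f)\mapsto g+\varepsilon f/\sqrt7$, where $\varepsilon$ is a random sign. It is a contraction from $\ell_1^2(\mathbb E_0)$ to $L_1(\mathbb E_0)$ by the triangle inequality. It is a contraction from $\ell_2^2(\mathbb E_1)$ to $L_2(\mathbb E_1)$ by (2) for $L_8$. Since $1/p=(1-\vartheta)+\vartheta/2$, it is a contraction from $\ell_p^2(\mathbb E_\vartheta)$ to $L_p(\mathbb E_\vartheta)$. Hence $\mathbb E_\vartheta$ satisfies (2) with $L=7^{p/2}$.

Take any $k$ points of the block, with repetition allowed, and let $\xi(f):=\sum_i\varepsilon_if(x_i)$. The maximal inequality for finitely many Rademacher sums gives $E\|\xi\|_{\mathbb E_0^*}\le C\sqrt{k\ell}$. If $z_j$ is the sum of the signs attached to point $j$, then $\|\xi\|_{\mathbb E_1^*}=N^{1/8}|z|_{8/7}\le N^{1/2}|z|$. It follows that

$$E\|\xi\|_{\mathbb E_1^*}\le\min\{N^{1/8}k^{7/8},\ \sqrt{Nk}\}.$$

With $u:=k/N$, interpolation, Hölder's inequality and (13) give

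$$E\|\xi\|_{\mathbb E_\vartheta^*}\le CN\ell^{1/2-1/p}\min\{u^{1/2+3\vartheta/8},u^{1/2}\}\le C\ell^{1/2-1/p+2/\gamma}\,k^{1-1/\gamma}.$$

Set $a_\ell:=c\,\ell^{1/p-1/2-2/\gamma}$, which tends to zero by (13). Give real functions on the block the norm $\|f\|_{\mathbb E_\vartheta}/(2a_\ell)$. The expected dual norm of $\xi$ is then at most $Cc\,k^{1-1/\gamma}$. For small fixed $c$, the case $k=1$ shows that the block norm dominates the sup norm.

*The class.* Place the blocks on disjoint finite subsets of $\mathbb R^d$. Add two one-point blocks, normed by absolute value, and let all functions vanish elsewhere. Let $\mathcal F$ be the unit ball of the $\ell_p$ sum of all these blocks. Summing (2) over blocks shows that $\mathcal F$ is $p$-smooth.

The dual norm is an $\ell_q$ sum. If $k_j$ of $k$ design points fall in block $j$, Kahane's inequality gives

$$E\|\xi\|_*\le C\Big(\sum_jk_j^{q(1-1/\gamma)}\Big)^{1/q}\le Ck^{1-1/\gamma},$$

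because $q(1-1/\gamma)\ge1$. Thus $\mathfrak R_k=O(k^{-1/\gamma})$.

*The lower bound.* Spread mass $1/2$ uniformly over block $\ell$, where the regression is $0$ or $a_\ell\tau$ with $\tau$ uniform on $T$. Give mass $1/4$ to each of the two extra points, with regression values $1/4$ and $-1/4$. These functions lie in $\mathcal F$, since $2^{-p}+2\cdot4^{-p}\le1$. Their importance tends to $1/32$.

Take $n=\lfloor\ell/a_\ell^2\rfloor$. Then $na_\ell^2/(2N)\le1/(2\ell)$, so (14) and Jensen's inequality verify the hypothesis of Lemma 4. Finally, $n^{1/2}a_\ell^2$ is of order $\ell^{1/p-2/\gamma}$. This is constant when $\gamma=2p$ and diverges when $\gamma>2p$. Lemma 4 gives both assertions. □
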